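\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{Convergence of Approximate Equilibrium Costs in Nonzero-sum Risk-sensitive Stochastic Games with Public Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study nonzero-sum stochastic games with finitely many players, each with a nonzero risk parameter. Action and signal sets are finite, costs are bounded, and the players observe the actions and a public signal about a hidden state. The state space is finite, or is a Polish space split into finitely many classes within which the transition laws are comparable. No ergodicity or additive structure is assumed. We prove that an approximate equilibrium for one long horizon can be transferred to every other long horizon with almost the same costs per stage. Hence the sets of approximate Nash and approximate subgame perfect equilibrium costs converge to nonempty compact sets, provided the tolerance tends to zero slowly enough. For finite games with rational data the limits are zero sets of computable functions. Convergence is known to fail for risk-neutral players, and we show that it fails under private signals. If there is only one class, every limit Nash cost is attained by an exact equilibrium for the ergodic criterion.
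\end{abstract}

\noindent {\bf Key Words}: Nonzero-sum game, risk-sensitive criterion, hidden stochastic game, limit equilibrium set, subgame perfect equilibrium, max-plus algebra

\noindent {\bf Mathematics Subject Classification}: 91A15, 91A20, 91A50

\section{Introduction}

We consider the long-run behavior of equilibria in nonzero-sum risk-sensitive stochastic games without any ergodicity condition. The players have nonzero risk parameters, bounded costs and finitely many actions. They observe the actions and a public signal with finitely many values, but not necessarily the state. The state space is any finite set or, more generally, a Polish space satisfying the comparability condition of Assumption~\ref{A}. Our main result, Theorem~\ref{main}, says that for every $\varepsilon>0$ and all sufficiently large $n$ and $n'$, a $\delta$-equilibrium of the $n$-stage game yields a $(\delta+\varepsilon)$-equilibrium of the $n'$-stage game with nearly the same costs per stage. This holds for Nash and for subgame perfect equilibria, with no restriction on the ratio $n'/n$. It follows that each such game has a nonempty compact set of long-run equilibrium costs, and that this set does not depend on the sequence of horizons along which one passes to the limit (Theorem~\ref{limit}).

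Under the risk-sensitive criterion, which goes back to Howard and Matheson \cite{HM}, a player evaluates the logarithm of an exponential moment of her total cost. The ergodic version of the criterion is meant to describe games of long duration. Without ergodicity it does so poorly, because every event of positive probability counts in full. Remark~\ref{noerg} gives a five-state game whose ergodic version has no approximate equilibrium, although its $n$-stage equilibrium costs converge. The equilibria there use probabilities of order $e^{-n}$, which no single strategy can reproduce for all $n$. The basic question is therefore whether the equilibrium costs of long games have a limit at all.

Equilibria for the risk-sensitive ergodic criterion have been studied under stability conditions by Basu and Ghosh \cite{BG} and Wei and Chen \cite{WC} on countable state spaces; see B\"auerle and Rieder \cite{BR} for zero-sum games on Borel spaces. Our starting point is the paper of Bose, Pal, Pradhan and Saha \cite{BPPS}, on stationary equilibria of two-player games on a Polish space. They assume uniform ergodicity, additive costs and transitions, and a bound on the ratio of the transition densities from any two states under the same actions, as in Di Masi and Stettner \cite{DS}. We keep only the ratio bound, and only within each of finitely many classes, so that it is no restriction for finite state spaces. Our model does not contain theirs, which has compact action sets and an observed Polish state, and we use none of their results.

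For risk-neutral players, games with observed actions and public signals are the hidden stochastic games of Renault and Ziliotto \cite{RZ}, and the answer to our question is negative. Ziliotto \cite{Z} gave a finite zero-sum example whose $n$-stage values do not converge. In \cite{RZ} there is a nonzero-sum example in which no selection of discounted equilibrium payoffs converges. The long-run value cannot be approximated by an algorithm even with one player \cite{MHC}. Positive results require further assumptions, such as the Doeblin condition of Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ}. For multiplicative criteria, the closest results known to us concern one player or zero-sum games. They are the limit value theorem for observed finite states of Bolte, Gaubert and Vigeral \cite{BGV}, the existence and approximation results for matrix multiplication games of Akian, Gaubert, Marchesini and Morris \cite{AGM,AGMM}, and the asymptotic analysis of products of min-plus matrices by Colcombet and Daviaud \cite{CD}.

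Our proof has two parts. We first show that a two-person game in which vectors are multiplied by max-plus matrices looks the same at all large time scales. The proof is an induction over the possible orderings of the coordinates, an idea suggested by control problems on stratified domains \cite{BC}. It combines a pumping argument across scales with the steering rule of Blackwell \cite{Bl} and of Krasovskii and Subbotin \cite{KS}; compare Vieille \cite{V}. We then encode a strategy profile, together with its costs and best responses in all subgames, as a strategy in such a game. Carrying continuation values as promises is in the spirit of Abreu, Pearce and Stacchetti \cite{APS}. The obstacle is that a profile may use arbitrarily small probabilities arbitrarily often. We overcome it by rounding their cumulative logarithms to multiples of a small fraction of the horizon.

Section 2 describes the model. Section 3 treats max-plus games. The main theorems are proved in Section 4. Section 5 returns to the ergodic criterion and shows that public information cannot be dispensed with.

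\section{The Game Model}

A game with players $1,\dots,p$ consists of the following data.
\begin{itemize}
\item A Polish state space $X$ with an initial law $\mu$.
\item Finite action sets $A_1,\dots,A_p$, with product $A$, and a finite signal set $S$.
\item A Borel transition kernel $P(dy,s|x,a)$ from $X\times A$ to $X\times S$.
\item Bounded Borel costs $c_i:X\times A\to\R$ and risk parameters $\theta_i\neq0$. We put $\bar c=\max_i\sup|\theta_ic_i|$.
\end{itemize}
The state $x_0$ has law $\mu$. At stage $t\ge0$ the players choose their actions independently, forming $a_t\in A$, and player $i$ incurs $c_i(x_t,a_t)$. Then $(x_{t+1},s_{t+1})$ is drawn from $P(\cdot|x_t,a_t)$, and only the pair $(a_t,s_{t+1})$ is announced. A finite game with observed states is the case $S=X$, $s_t=x_t$.

A \emph{history} $h$ is a finite sequence of pairs $b=(a,s)$, and $|h|$ is its length. It is \emph{feasible} if its signals have positive probability when its actions are imposed. Let $F(h)$ be the set of $b$ such that $hb$ is feasible. A strategy $\sigma_i$ gives a distribution $\sigma_i(\cdot|h)$ on $A_i$ for each history. We write $\|\cdot\|$ for the maximum norm.

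\medskip
\noindent{\bf Cost criterion.} For a profile $\sigma$ and a feasible $h$ with $|h|\le n$, put
\[
J_i^n(\sigma|h)=\frac1{n\theta_i}\ln E^{\sigma}\Big[e^{\theta_i\sum_{t<n}c_i(x_t,a_t)}\,\Big|\,h\Big],\qquad
B_i^n(\sigma|h)=\min_{\tau_i}J_i^n(\tau_i,\sigma_{-i}|h).
\]
Here the actions in $h$ are imposed, its signals are conditioned on, and $\sigma$ is followed afterwards. We omit $h$ when it is empty, and write $J^n=(J_i^n)_i$ and $B^n=(B_i^n)_i$. The ergodic cost of player $i$ is $\limsup_nJ^n_i(\sigma)$.

\medskip
\noindent{\bf Equilibria.} A profile $\sigma$ is an \emph{$\varepsilon$-Nash equilibrium} of the $n$-stage game if $\|J^n(\sigma)-B^n(\sigma)\|\le\varepsilon$. It is a \emph{subgame perfect $\varepsilon$-equilibrium} if
\[
\Gamma^n(\sigma):=\max_{i}\ \max_{h\text{ feasible},\,|h|\le n}\big[J_i^n(\sigma|h)-B_i^n(\sigma|h)\big]\le\varepsilon .
\]
Let $\mathcal N_n(\varepsilon)$ and $\mathcal N^*_n(\varepsilon)$ be the sets of cost vectors $J^n(\sigma)$ of these two kinds of profiles. By backward induction and Nash's theorem, $\mathcal N_n^*(0)$ is nonempty.

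The following condition is assumed throughout. It holds for every finite $X$, with singleton classes. For $d=1$ it is the ratio condition of \cite{BPPS}, applied to the joint law of state and signal.

\begin{assumption}\label{A}
There are a partition of $X$ into nonempty Borel classes $X^1,\dots,X^d$ and a constant $\kappa<\infty$ such that $P(\cdot|x,a)\le\kappa P(\cdot|x',a)$ for all $a\in A$ whenever $x$ and $x'$ lie in the same class.
\end{assumption}

For $b=(a,s)$ let $\tilde P^i_b(x,dy)=e^{\theta_ic_i(x,a)}P(dy,s|x,a)$, and let $\tilde P^i_h$ be the composition of these kernels along $h$. Fix points $x^k\in X^k$ and define
\[
W_i(h)=\mu\tilde P^i_h(X),\qquad M^i_h(k,l)=\tilde P^i_h(x^k,X^l),\qquad \Sigma(h)=\{l:\mu\tilde P^i_h(X^l)>0\}.
\]
The set $\Sigma(h)$ does not depend on $i$. We write $W_0$ for the weight obtained with zero cost.

\begin{lem}\label{weights}
The set $\Sigma(hb)$ is determined by $\Sigma(h)$ and $b$. Moreover, there is a constant $C_0$ with the following properties.
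\begin{itemize}
\item[(i)] $|\ln W_i(h)|\le C_0|h|$ if $h$ is feasible, and $|\ln M^i_h(k,l)|\le C_0|h|$ if $M_h^i(k,l)>0$.
\item[(ii)] If $h=g_1\cdots g_t$ is feasible, with $t\ge1$ and each $g_s$ nonempty, then
\[
\Big|\ln W_i(h)-\max_{k_0\in\Sigma(\emptyset),\,k_1,\dots,k_t}\ \sum_{s=1}^t\ln M^i_{g_s}(k_{s-1},k_s)\Big|\le C_0t .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $\kappa_1=\kappa e^{2\bar c}$. Only the first factor of $\tilde P^i_g(x,\cdot)$ depends on $x$. So for nonempty $g$ and $x,x'$ in one class,
\begin{equation}\label{harnack}
\tilde P^i_g(x,\cdot)\le\kappa_1\tilde P^i_g(x',\cdot).
\end{equation}
This gives the first assertion. It also shows that $W_i(h)$ is within a factor $\kappa_1^t$ of the sum of $\mu(X^{k_0})\prod_sM^i_{g_s}(k_{s-1},k_s)$ over $k_0,\dots,k_t$. The sum has $d^{t+1}$ terms, which gives (ii). In (i) the upper bound $e^{\bar c|h|}$ on the weights is clear. For the lower bound, apply the same comparison with each $g_s$ of length one, and note that only finitely many numbers $M^i_b(k,l)$ and $\mu(X^k)$ occur.
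\end{proof}

Costs and best responses satisfy recursions of the same form. Let $\mathcal E$ be the set of pairs $e=(i,0)$ and $e=(i,1)$, where $i$ is a player. Whenever $e$ and $i$ occur together, $i$ is the first entry of $e$. Let $I_e$ be the set of all players if $e=(i,0)$, and of all players except $i$ if $e=(i,1)$. For $f:F(h)\to[0,\infty]$ put
\[
G_{(i,0)}f=\sum_{b\in F(h)}f(b),\qquad G_{(i,1)}f=\operatorname*{opt}_{a_i'\in A_i}\ \sum_{(a,s)\in F(h):\,a_i=a_i'}f(a,s),
\]
where opt is $\min$ if $\theta_i>0$ and $\max$ if $\theta_i<0$. These maps are monotone and positively homogeneous. Given $\sigma$ and $n$, let $\sigma_e(b|h)=\prod_{j\in I_e}\sigma_j(a_j|h)$, and define on feasible histories
\begin{equation}\label{rec}
U_e(h)=W_i(h)\ \ (|h|=n),\qquad U_e(h)=G_e\big[\sigma_e(\cdot|h)\,U_e(h\,\cdot)\big]\ \ (|h|<n).
\end{equation}
Dynamic programming gives
\begin{equation}\label{JB}
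J^n_i(\sigma|h)=\frac1{n\theta_i}\ln\frac{U_{(i,0)}(h)}{W_0(h)},\qquad B^n_i(\sigma|h)=\frac1{n\theta_i}\ln\frac{U_{(i,1)}(h)}{W_0(h)}.
\end{equation}
For each $a$, the sum $\sum_sW_i(h(a,s))$ is within a factor $e^{\bar c}$ of $W_i(h)$. Hence, whatever the profile,
\begin{equation}\label{tail}
|\ln U_e(h)-\ln W_i(h)|\le\bar c\,(n-|h|).
\end{equation}

\section{Change of horizon in max-plus games}

This section is independent of the stochastic model. Fix an integer $D\ge1$, a finite set $Q$ of \emph{modes}, and a possibly infinite set of \emph{letters}. A letter has an initial mode, a final mode, and a $D\times D$ matrix with entries in $[-1,1]\cup\{-\infty\}$, each column of which has a finite entry. At each mode $q$ we are given a nonempty family of \emph{menus}. A menu is a nonempty set of letters with initial mode $q$. One person chooses a menu, the other picks a letter from it, and play continues from the final mode of that letter.

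A \emph{word} from $q$ is a finite sequence of letters starting at $q$ in which consecutive modes agree. The matrix $(w_{il})$ of a word $w$ is the max-plus product of the matrices of its letters. Its finite entries have absolute value at most $|w|$, and each of its columns has one. For a real scale $r>0$, define on $\R\times\R^D$
\[
T^w_r(t,x)=\Big(t+\frac{|w|}r,\ \Big(\max_i\big(x_i+\frac{w_{il}}r\big)\Big)_{l=1}^D\Big).
\]
These maps are nonexpansive for $\|\cdot\|$. They satisfy $T_r^{wu}=T^u_r\circ T^w_r$ and $T^w_{\gamma r}(\xi/\gamma)=T^w_r(\xi)/\gamma$ for $\gamma>0$.

Consider a set of words from $q$ that contains the empty word and is closed under prefixes. It is a \emph{plan} if, for each of its words, the letters that extend this word within the set form a menu. It is a \emph{counterplan} if, for each of its words, these letters meet every menu at the current mode. Two sets $\mathcal A,\mathcal B$ are \emph{opposed} if one is a plan and the other a counterplan, from the same mode. We use two immediate facts. Opposed sets have a common word of every length. If $w\in\mathcal A$ and $w'\in\mathcal B$ have the same final mode, then the sets of their continuations in $\mathcal A$ and in $\mathcal B$ are again opposed.

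For a mode $q$ and a surjection $\phi:\{1,\dots,D\}\to\{1,\dots,k\}$, the \emph{cell} $(q,\phi)$ is the set of points $(q,a\circ\phi)$ with $a_1<\dots<a_k$. Its \emph{rank} is $k$, and the differences $a_{l+1}-a_l$ are the \emph{gaps} of the point. The cells partition $Q\times\R^D$. List them as $\mathcal C_1,\dots,\mathcal C_{j^*}$ in order of nonincreasing rank, and put $Z_j=\bigcup_{l\ge j}\mathcal C_l$, so that $Z_{j^*+1}=\emptyset$. We shall prove the following statement by induction on $j$.

\begin{itemize}
\item[$(H_j)$] For each $\varepsilon\in(0,1]$ there is $N_j(\varepsilon)$ with this property. For all $r,r'\ge N_j(\varepsilon)$, all $x\in\R^D$ and all opposed $\mathcal A,\mathcal B$, there are $w\in\mathcal A$ and $w'\in\mathcal B$ with the same final mode $q'$, and a point $(t,y)\in[0,1]\times\R^D$, such that both $T^w_r(0,x)$ and $T^{w'}_{r'}(0,x)$ are within $\varepsilon$ of $(t,y)$, and either $t=1$ or $(q',y)\in Z_j$.
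\end{itemize}
Empty words give $(H_1)$, with $N_1=1$.

Fix $j$, write $\mathcal C_j=(q,\phi)$, let $k$ be its rank, and put $L=\{a\circ\phi:a\in\R^k\}$. For a word $w$ from $q$ define
\[
\phi^w(l)=\max\{\phi(i):w_{il}>-\infty\},\qquad
\Delta(w)=\Big(|w|,\ \big(\max\{w_{il}:\phi(i)=\phi^w(l)\}\big)_{l=1}^D\Big).
\]
Then $\|\Delta(w)\|=|w|$. If all gaps of $a\circ\phi$ are at least $2|w|/r$, lower levels cannot overtake higher ones, and
\begin{equation}\label{local}
T^w_r(t,a\circ\phi)=(t,a\circ\phi^w)+\Delta(w)/r .
\end{equation}
The \emph{type} of $w$ is the pair formed by its final mode and $\phi^w$. There are at most $|Q|D^D$ types. We regard a type as a point of $Q\times\R^D$, and call it an \emph{exit type} if it lies in $Z_{j+1}$.

The first lemma follows an excursion away from $\mathcal C_j$. The two words start with equal lengths, and the ratio of their lengths is raised as the excursion grows.

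\begin{lem}\label{exc}
Assume $(H_j)$ and let $0<\gamma\le1/10$. There is $\Lambda\ge N_j(\gamma/4)$ with the following property. Let $\Lambda\le r_*\le r_*'$, and let $\mathcal A,\mathcal B$ be opposed from $q$. Then there are $w\in\mathcal A$ and $w'\in\mathcal B$ of the same type, numbers $\ell,\ell'\ge1$, and a vector $V=(1,v)$ with $\|v\|\le2$, such that
\[
\|\Delta(w)/\ell-V\|\le2\gamma,\qquad\|\Delta(w')/\ell'-V\|\le2\gamma,\qquad \ell'/r'_*\le\ell/r_*\le1,
\]
and one of the following holds:
\begin{itemize}
\item[(a)] $\ell=r_*$ and $\ell'=r'_*$;
\item[(b)] the common type is an exit type;
\item[(c)] the common type is $(q,\phi)$, $v\in L$, and either $\ell/r_*=\ell'/r'_*$ or $\ell\le\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
The bound $\|v\|\le2$ follows from the first inequality and $\|\Delta(w)\|=|w|$. Put
\begin{gather*}
N=\max\{N_j(\gamma/4),8/\gamma\},\qquad K_1=2^{|Q|D^D\lceil32/\gamma\rceil^{D+1}},\\
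K_2=\Big\lceil\frac{K_1\ln2}{\ln(1+\gamma/8)}\Big\rceil,\qquad\Lambda=2^{K_1+K_2+1}N.
\end{gather*}
Call a pair of scales $(r,r')$ \emph{$\delta$-matched} if there are $w\in\mathcal A$ and $w'\in\mathcal B$ of the same type such that $\Delta(w)/r$ and $\Delta(w')/r'$ are within $\delta$ of a common point $(1,v)$. If $r\ge N$, a common word of length $\lceil r\rceil$ shows that $(r,r)$ is $\gamma$-matched. We describe three operations on matched pairs.

\emph{Doubling.} Let $(r,r')$ be $\gamma$-matched by $w,w',v$, with $r,r'\ge N$. By \eqref{local}, both $T_r^w(0,10\phi)$ and $T_{r'}^{w'}(0,10\phi)$ are within $\gamma$ of $(1,10\phi^w+v)$. Apply $(H_j)$ to the continuations of $w$ and $w'$, with accuracy $\gamma/4$, scales $r,r'$ and $x=10\phi^w+v$. We obtain words $u,u'$, a mode $q'$ and a point $(t,y)$. By nonexpansiveness, $T_r^{wu}(0,10\phi)$ and $T_{r'}^{w'u'}(0,10\phi)$ are within $5\gamma/4$ of $(1+t,y)$.

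In particular $|wu|/r$ and $|w'u'|/r'$ are at most $2.2$. So \eqref{local} applies, and $y$ is within $2.4$ of both $10\phi^{wu}$ and $10\phi^{w'u'}$. The integer vectors $\phi^{wu}$ and $\phi^{w'u'}$ are therefore equal, say to $\psi$. With $\bar y=y-10\psi$ we have $\|\bar y\|\le2.4$, and
\[
\Delta(wu)/r\ \text{ and }\ \Delta(w'u')/r'\ \text{ are within $5\gamma/4$ of }(1+t,\bar y).
\]
If $t=1$, then $(2r,2r')$ is $5\gamma/8$-matched.

Otherwise $(q',y)\in Z_j$, so $y$ takes at most $k$ values. If $\psi$ takes fewer than $k$ values, then $(q',\psi)$ is an exit type. Suppose that $\psi$ takes $k$ values. Since $\psi(l)<\psi(l')$ implies $y_l<y_{l'}$, the vector $y$ is constant on the level sets of $\psi$. Thus $(q',\psi)$ lies in the same cell as $(q',y)$. Either it is an exit type, or $(q',\psi)=(q,\phi)$ and $\bar y\in L$. In all these cases we say that the doubling \emph{stops}, and we put
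\[
\ell=(1+t)r,\qquad\ell'=(1+t)r',\qquad V=\big(1,\bar y/(1+t)\big).
\]

\emph{Stretching.} If $(r,r')$ is $5\gamma/8$-matched and $1\le\vartheta\le1+\gamma/8$, then $(r,\vartheta r')$ is $\gamma$-matched. Indeed, dividing $\Delta(w')/r'$ by $\vartheta$ moves it by at most $\gamma/4$.

\emph{Rewinding.} Let $r_0$ be the number of the form $2^{-i}r_*$ in $[N,2N)$. Partition $[-2,2]^{D+1}$ into $\lceil32/\gamma\rceil^{D+1}$ boxes of side at most $\gamma/8$. To a scale $r$ associate the set of pairs
\[
\big(\text{type of }w,\ \text{box containing }\Delta(w)/r\big),\qquad w\in\mathcal A,\ |w|\le2r .
\]
There are at most $K_1$ such sets. So two scales $r_1<r_2$ among $r_0,2r_0,\dots,2^{K_1}r_0$ have the same set. Consequently, if $(r_2,r')$ is $5\gamma/8$-matched, then $(r_1,r')$ is $\gamma$-matched.

Now write $r'_*/r_*=(r_2/r_1)^s\vartheta$ with an integer $s\ge0$ and $1\le\vartheta<2^{K_1}$. Start from $(r_1,r_1)$ and proceed as follows, for as long as no doubling stops.
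\begin{enumerate}
\item Repeat $s$ times: double until the first scale is $r_2$, then rewind it to $r_1$.
\item Repeat $K_2$ times: double, then stretch by the factor $\vartheta^{1/K_2}\le1+\gamma/8$.
\item Double until the first scale is $r_*$.
\end{enumerate}
During the first two steps the first scale is at most $\Lambda\le r_*$, and the ratio $r'/r$ rises from $1$ to $r_*'/r_*$. During the third step the ratio equals $r'_*/r_*$. If no doubling stops, then $(r_*,r_*')$ is $\gamma$-matched, which is (a). If a doubling stops, its words $wu,w'u'$ and its $\ell,\ell',V$ give (b) or (c).
\end{proof}

In case (c) the two words return to the same cell with nearly the same velocity, but their durations may not correspond. We then use only one of them, chosen to keep the two trajectories together.

\begin{lem}\label{step}
$(H_j)$ implies $(H_{j+1})$.
\end{lem}

\begin{proof}
Given $\varepsilon$, put $\gamma=\varepsilon/24$, take $\Lambda$ from Lemma~\ref{exc}, and set $N_{j+1}(\varepsilon)=20D\Lambda/\gamma^3$. By symmetry assume $N_{j+1}(\varepsilon)\le r\le r'$.

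We extend words $w\in\mathcal A$ and $w'\in\mathcal B$, initially empty, keeping their final modes equal. We also keep a reference point $(t,y)$, initially $(0,x)$. The \emph{error} is the larger of its distances to $T^w_r(0,x)$ and $T^{w'}_{r'}(0,x)$. By nonexpansiveness, the errors made in successive extensions add up. As long as $t\le1-3\gamma$ we perform the following round.

\emph{First part.} Apply $(H_j)$ to the current continuations, with accuracy $\gamma/4$, scales $\gamma r,\gamma r'$ and starting point $y/\gamma$. Append the resulting words and update the reference point accordingly. The error grows by at most $\gamma^2$, and $t$ grows by at most $\gamma$. If $t$ has grown by $\gamma$, the round ends.

Otherwise $y$, paired with the current mode, lies in $Z_j$. If it is within $12\gamma$ of a point of $Z_{j+1}$ with that mode, take this point as the reference and terminate. If not, it lies in $\mathcal C_j$ and all its gaps exceed $12\gamma$, because closing a gap lowers the rank.

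\emph{Second part.} We now use two reference points $\xi,\xi'\in\R\times L$, one for each word, both initially $(t,y)$. As long as both have advanced by less than $\gamma$ in time, apply Lemma~\ref{exc} to the current continuations with $r_*=\gamma r$ and $r_*'=\gamma r'$. Call the resulting words $u,u'$, and put $\delta=\ell/r$ and $\delta'=\ell'/r'$, so that $\delta'\le\delta\le\gamma$.

In case (c) there are three possibilities.
\begin{itemize}
\item If $\delta=\delta'$, append both words and add $\delta V$ to both $\xi$ and $\xi'$.
\item If $\delta\ne\delta'$ and $\langle\xi-\xi',V\rangle\le0$, append only $u$ and add $\delta V$ to $\xi$.
\item If $\delta\ne\delta'$ and $\langle\xi-\xi',V\rangle>0$, append only $u'$ and add $\delta'V$ to $\xi'$.
\end{itemize}
Both modes remain $q$. Whenever the lemma is applied, $\xi$ and $\xi'$ have moved by at most $2\gamma$, so their gaps are at least $8\gamma$. Also $|u|/r$ and $|u'|/r'$ are at most $2\gamma$. Hence \eqref{local} applies. Appending $u$ costs an error of at most $2\gamma\delta$, and appending $u'$ at most $2\gamma\delta'$. Each application advances one of the times by at least $1/r'$, so there are finitely many applications.

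Each reference point advances by at most $2\gamma$ in time during this part. In the last two possibilities $\delta'\le\delta\le\Lambda/r$. By the choice of sign, the squared Euclidean distance between $\xi$ and $\xi'$ then grows by at most $5D\Lambda/r$ times the time added. Therefore, throughout,
\begin{equation}\label{steer}
\|\xi-\xi'\|^2\le20D\gamma\Lambda/r\le\gamma^4 .
\end{equation}

In cases (a) and (b) append both words. Write $\xi=(t_1,a\circ\phi)$, and let $(q',\psi)$ be the common type. In case (a) replace $\xi$ by $(t_1,a\circ\psi)+\gamma V$, and do likewise for $\xi'$. By \eqref{local} this costs an error of at most $2\gamma^2$, and \eqref{steer} is preserved. This ends the second part. In case (b) we have $(q',a\circ\psi)\in Z_{j+1}$. Take $(t_1,a\circ\psi)$ as the common reference and terminate. By \eqref{local} and \eqref{steer} this costs at most $2\gamma+\gamma^2$.

If the second part ends without termination, take $\xi$ as the common reference, at a cost of $\gamma^2$.

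A completed round advances $t$ by between $\gamma/2$ and $3\gamma$, so at most $2/\gamma$ rounds are started. Each adds at most $\gamma^2+4\gamma^2+\gamma^2$ to the error, apart from a final term of at most $12\gamma$ on termination. If we never terminate, we arrive at $t\in(1-3\gamma,1]$ and replace $t$ by $1$. In all cases the final error is at most $12\gamma+12\gamma=\varepsilon$.
\end{proof}

All thresholds above are given by explicit formulas. Since $Z_{j^*+1}$ is empty, we have proved the following.

\begin{thm}\label{scale}
For every $\varepsilon\in(0,1]$ there is a number $N(\varepsilon,D,|Q|)$, computable from its arguments for rational $\varepsilon$, with this property. If $r,r'\ge N(\varepsilon,D,|Q|)$ and $\mathcal A,\mathcal B$ are opposed, then there are $w\in\mathcal A$ and $w'\in\mathcal B$ with the same final mode, and $y\in\R^D$, such that $T^w_r(0,0)$ and $T^{w'}_{r'}(0,0)$ are both within $\varepsilon$ of $(1,y)$.
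\end{thm}

\section{Existence of the limit equilibrium sets}

We return to the stochastic game, and first describe strategy profiles in a way that does not refer to the horizon. Fix an integer $m\ge2$ and put
\[
\eta=\frac1{m|A||S|},\qquad\bar\nu=m\big\lceil C_0+\bar c+\ln(1/\eta)+1\big\rceil .
\]
Let $Y$ be a subset of $\{-\bar\nu,\dots,\bar\nu\}^{\mathcal E}$, with a distinguished element $y^0$. A \emph{label} at a feasible history $h$ consists of the following items.
\begin{itemize}
\item[(L1)] A vector $y(h)\in Y$, equal to $y^0$ if $h$ is empty.
\item[(L2)] For each player $j$, functions $\rho_j:A_j\to[\eta,1]$ and $k_j:A_j\to\{0,1,2,\dots\}$ with
\[
\sum_{a_j}\rho_j(a_j)\le1+\frac1m,\qquad\sum_{a_j:\,k_j(a_j)=0}\rho_j(a_j)\ge1-\frac1m .
\]
\item[(L3)] For each $e\in\mathcal E$, functions $\pi^+_e:F(h)\to[\eta,1]\cup\{\infty\}$ and $\pi^-_e:F(h)\to[\eta,1]\cup\{0\}$ with
\[
G_e\pi^+_e\le1+\frac1m,\qquad G_e\pi_e^-\ge1-\frac1m .
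\]
\end{itemize}
A \emph{labelling} assigns a label to every feasible history. Labels always exist: take $\rho_j$ uniform, $k_j=0$, $\pi^+_e=\eta$ and $\pi^-_e=1$. The set of possible labels depends only on $\Sigma(h)$ and on whether $h$ is empty.

At horizon $n$, the label promises that $\ln U_e(h)$ is about $ny_e(h)/m$. It proposes action probabilities close to $\rho_je^{-nk_j/m}$. The functions $\pi^\pm_e$ bound the shares of the successors of $h$ in the recursion \eqref{rec}.

Let $g$ be a proper prefix of a feasible $h$. We write $\sum_g^h$ for a sum over the steps from $g$ to $h$. In each term, the functions come from the label at the start of the step and are evaluated at that step. Define
\begin{gather*}
\nu_e(g,h)=y_e(g)+\sum\nolimits_g^h\sum_{j\in I_e}k_j,\qquad\hat\nu_e(g,h)=\min\{\nu_e(g,h),\bar\nu\},\\
u^\pm_e(g,h)=\sum\nolimits_g^h\Big(\sum_{j\in I_e}\ln\rho_j-\ln\pi^\pm_e\Big).
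\end{gather*}
Here $u^+_e$ may be $-\infty$ and $u^-_e$ may be $+\infty$. When $u_e^\pm$ is finite and $|h|\le n$, Lemma~\ref{weights}(i) gives
\begin{equation}\label{clip}
\frac{\ln W_i(h)+u^\pm_e(g,h)}n\le C_0+\ln(1/\eta)\le\frac{\bar\nu}m-1 .
\end{equation}
The \emph{defect} $\df_n(h)$ is the least $\delta\ge0$ such that, for all $e$ and all proper prefixes $g$ of $h$,
\begin{equation}\label{defect}
\frac{\ln W_i(h)+u^+_e(g,h)}n-\delta\ \le\ \frac{\hat\nu_e(g,h)}m\ \le\ \frac{\ln W_i(h)+u^-_e(g,h)}n+\delta .
\end{equation}
A feasible history is \emph{$n$-terminal} if $(1-1/m)n\le|h|\le n$. The next three lemmas pass from a profile to a labelling, change the horizon, and pass back.

\begin{lem}\label{encode}
Let $\sigma$ give positive probability to every action, and let $U_e$ be its values at horizon $n$. For feasible $h$ with $|h|<n$, put $y_e(h)=\lfloor\frac mn\ln U_e(h)\rfloor$. Let $Y$ be the set of these vectors and $y^0=y(\emptyset)$. Then some labelling satisfies $\df_n(h)\le(p+1+\bar c)/m$ for all $n$-terminal $h$.
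\end{lem}

\begin{proof}
By Lemma~\ref{weights}(i) and \eqref{tail}, $|y_e(h)|\le\bar\nu$. Label the histories of length at least $n$ arbitrarily. At a shorter history $h$ use the vector $y(h)$, and put
\begin{gather*}
\rho_j(a_j)=\max\{\sigma_j(a_j|h),\eta\},\qquad L_j(h)=\sum\nolimits_\emptyset^h\ln(\rho_j/\sigma_j),\\
k_j(a_j)=\Big\lfloor\frac mnL_j(hb)\Big\rfloor-\Big\lfloor\frac mnL_j(h)\Big\rfloor .
\end{gather*}
The last expression depends on $b=(a,s)$ only through $a_j$. It is nonnegative, and it vanishes if $\sigma_j(a_j|h)\ge\eta$. As $\eta|A_j|\le1/m$, (L2) holds.

The exact shares $\pi_e(b)=\sigma_e(b|h)U_e(hb)/U_e(h)$ satisfy $G_e\pi_e=1$. Define
\[
\pi_e^+=\begin{cases}\max\{\pi_e,\eta\}&\text{if }\pi_e\le1,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\pi_e^-=\begin{cases}\min\{\pi_e,1\}&\text{if }\pi_e\ge\eta,\\0&\text{otherwise.}\end{cases}
\]
Each sum in the definition of $G_e$ has at most $|A||S|$ terms. If such a sum of $\pi_e$ is at most $1$, the same sum of $\pi_e^+$ is at most $1+1/m$. If it is at least $1$, the same sum of $\pi_e^-$ is at least $1-1/m$. This proves (L3).

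Let $u_e$ be defined like $u^\pm_e$, with $\pi_e$ in place of $\pi^\pm_e$. Then $u_e^+\le u_e\le u_e^-$, and telescoping gives
\[
\ln U_e(h)+u_e(g,h)=\ln U_e(g)+\sum_{j\in I_e}\big(L_j(h)-L_j(g)\big).
\]
The sums of the $k_j$ also telescope, so the right side is within $(p+1)n/m$ of $n\nu_e(g,h)/m$. For $n$-terminal $h$, \eqref{tail} now gives \eqref{defect} with $\delta=(p+1+\bar c)/m$ and with $\nu_e$ in place of $\hat\nu_e$. Replacing $\nu_e$ by $\hat\nu_e$ clearly preserves the right inequality, and it preserves the left one by \eqref{clip}.
\end{proof}

\begin{lem}\label{transfer}
There is $n_1$, depending only on the game and $m$, with this property. Suppose that $n,n'\ge n_1$ and that some labelling has $\df_n\le\delta$ at all $n$-terminal histories. Then there is a labelling, with the same $Y$ and $y^0$, under which every feasible history of length $n'$ has an $n'$-terminal prefix $h$ with $\df_{n'}(h)\le\delta+(2C_0+1)/m$.
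\end{lem}

\begin{proof}
We build a max-plus game whose letters are blocks of $m$ stages. To a labelled feasible history $h=g_1\cdots g_t$, with each $|g_s|=m$, attach the following \emph{registers}, with values in $[-\infty,\infty)$:
\begin{align*}
\zeta_0&=0,\\
\zeta_{i,l}&=\max\Big\{\sum_{s=1}^t\ln M^i_{g_s}(l_{s-1},l_s):\ l_0\in\Sigma(\emptyset),\ l_t=l\Big\},\\
\zeta^\pm_{e,\nu}&=\max\big\{\pm u^\pm_e(g,h):\ g\text{ a proper prefix of }h,\ \hat\nu_e(g,h)=\nu\big\}.
\end{align*}
Here $1\le i\le p$, $1\le l\le d$, $e\in\mathcal E$, $|\nu|\le\bar\nu$, and $\max\emptyset=-\infty$. Their number $D$ depends only on the game and $m$. Call a register \emph{live} if it is finite. Note that $\zeta_{i,l}$ is live exactly when $l\in\Sigma(h)$.

Appending a block transforms the registers by a max-plus matrix that depends only on the block and its labels. This is clear for $\zeta_{i,l}$. For the others, consider one stage, and let $k=\sum_{j\in I_e}k_j$. The new value of $\zeta^\pm_{e,\nu'}$ is $\pm(\sum_{j\in I_e}\ln\rho_j-\ln\pi^\pm_e)$ plus the maximum of the following terms: the old $\zeta^\pm_{e,\nu}$ with $\min\{\nu+k,\bar\nu\}=\nu'$, and $\zeta_0$ if $\min\{y_e+k,\bar\nu\}=\nu'$. Composing $m$ such updates gives the claim. The finite entries of the matrix are bounded in absolute value by
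\[
\beta=m\big(C_0+(p+1)\ln(1/\eta)+1\big).
\]

The mode of $h$ records the set of live registers and whether $h$ is empty. There are at most $2^{D}+1$ modes. A mode determines which blocks are feasible and which labels may be used in the next $m$ stages. A menu is specified by a choice of all those labels, and it has one letter for each feasible block. The final mode of the letter is determined by these data. Its matrix is the one above, divided by $\beta$, with two changes. Rows of registers that are not live in the initial mode are set to $-\infty$. Each register that is not live in the final mode is made a copy of $\zeta_0$. Every column now has a finite entry.

Plans from the mode of the empty history correspond to labellings. For a word $w$ describing $h$, the live space coordinates of $T^w_r(0,0)$ are the registers of $h$ divided by $\beta r$.

For a mode $q$ and $\zeta\in\R^D$, let $\Psi(q,\zeta)$ be the maximum of $0$ and the numbers
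\[
\zeta^+_{e,\nu}+\max_l\zeta_{i,l}-\frac\nu m,\qquad\zeta^-_{e,\nu}-\max_l\zeta_{i,l}+\frac\nu m,
\]
where only registers live in $q$ are used. This function is $2$-Lipschitz in $\zeta$. If a nonempty history $h$ with $|h|\le n$ has mode $q$ and registers $\zeta$, then Lemma~\ref{weights}(ii) gives
\begin{equation}\label{psi}
|\df_n(h)-\Psi(q,\zeta/n)|\le C_0/m .
\end{equation}
The same holds for $n'$.

Call a word \emph{good} if its history is $n'$-terminal and $\Psi(q,\zeta/n')\le\delta+(C_0+1)/m$. Define \emph{winning} words by backward induction. A word with $m|w|>n'$ is not winning. Any other word is winning if it is good, or if all letters of some menu extend it to winning words. If the empty word is winning, following such menus gives a plan that reaches a good word on every branch. By \eqref{psi} this is the required labelling.

Suppose instead that the empty word is not winning. The words with no winning prefix then form a counterplan $\mathcal B$ containing no good word. Let $\mathcal A$ be the plan of the given labelling. Put
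\[
r=\Big(1-\frac1{2m}\Big)\frac nm,\qquad r'=\Big(1-\frac1{2m}\Big)\frac{n'}m ,
\]
and fix a rational $\varepsilon'\in(0,1/(4\beta)]$. Choose $n_1$ so that Theorem~\ref{scale} applies to $r,r'$ with accuracy $\varepsilon'$ for any number of modes up to $2^D+1$. We obtain $w\in\mathcal A$ and $w'\in\mathcal B$ with a common mode $q$. As $\varepsilon'\le1/(2m)$, their histories are $n$-terminal and $n'$-terminal respectively. Their live registers $\zeta,\zeta'$ satisfy
\[
\|\zeta/n-\zeta'/n'\|\le2\varepsilon'\beta/m\le1/(2m).
\]
By \eqref{psi}, $\Psi(q,\zeta/n)\le\delta+C_0/m$. Hence $w'$ is good, a contradiction.
\end{proof}

\begin{lem}\label{decode}
Let $\delta<1$. Suppose that, under some labelling, every feasible history of length $n'$ has an $n'$-terminal prefix with $\df_{n'}\le\delta$. Then there is a profile $\sigma'$ whose values $U'_e$ at horizon $n'$ satisfy
\[
\Big|\frac{\ln U'_e(g)}{n'}-\frac{y_e(g)}m\Big|\le\delta+\frac{2p+2+\bar c}m
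\]
for all $e$ and all feasible $g$ with $|g|<(1-1/m)n'$.
\end{lem}

\begin{proof}
At each feasible history let $\sigma_j'(a_j|h)$ be proportional to $\rho_j(a_j)e^{-n'k_j(a_j)/m}$. By (L2) the normalizing constant lies in $[1-1/m,1+1/m]$, so its logarithm has absolute value at most $2/m$.

Fix $e$ and $g$. Let $\mathcal H$ be the set of shortest extensions of $g$ that are $n'$-terminal with defect at most $\delta$. Every feasible path from $g$ meets $\mathcal H$ exactly once. For an extension $h$ of $g$, let $\sigma'_e(g,h)$ and $\Pi^\pm(h)$ be the products of $\sigma_e'$ and of $\pi_e^\pm$ over the steps from $g$ to $h$. For $h\in\mathcal H$,
\[
\Big|\ln\sigma'_e(g,h)-\sum\nolimits_g^h\sum_{j\in I_e}\ln\rho_j+\frac{n'}m\big(\nu_e(g,h)-y_e(g)\big)\Big|\le\frac{2pn'}m .
\]
The left inequality of \eqref{defect} remains true with $\nu_e$ in place of $\hat\nu_e$. So does the right one: if $u^-_e$ is finite, then \eqref{clip} and $\delta<1$ force $\hat\nu_e<\bar\nu$. Put $\delta_1=\delta+(2p+\bar c)/m$ and $\Theta^\pm=\exp\big(n'(y_e(g)/m\pm\delta_1)\big)$. Using \eqref{tail}, we obtain
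\[
\Theta^-\Pi^-(h)\le\sigma'_e(g,h)\,U'_e(h)\le\Theta^+\Pi^+(h),\qquad h\in\mathcal H .
\]
Now use \eqref{rec}, (L3), and the monotonicity and homogeneity of $G_e$. Backward induction from $\mathcal H$ shows that, for every $h$ between $g$ and $\mathcal H$,
\[
\Big(1-\frac1m\Big)^{n'-|h|}\Theta^-\Pi^-(h)\le\sigma'_e(g,h)\,U'_e(h)\le\Big(1+\frac1m\Big)^{n'-|h|}\Theta^+\Pi^+(h).
\]
Taking $h=g$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Consider a game as in Section 2, satisfying Assumption~\ref{A}. For every $\varepsilon>0$ there is $n_0$ such that, for all $n,n'\ge n_0$ and every profile $\sigma$, there is a profile $\sigma'$ with
\[
\|J^{n'}(\sigma')-J^n(\sigma)\|\le\varepsilon,\qquad\|B^{n'}(\sigma')-B^n(\sigma)\|\le\varepsilon,\qquad\Gamma^{n'}(\sigma')\le\Gamma^n(\sigma)+\varepsilon .
\]
If $X$ is finite and the data and $\varepsilon$ are rational, then $n_0$ can be computed from them.
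\end{thm}

\begin{proof}
For fixed $n$ the quantities $J^n,B^n,\Gamma^n$ are continuous in $\sigma$. At a loss of $\varepsilon/2$ we may therefore assume that all actions have positive probability. Put $C_1=p+2+\bar c+2C_0$, take $m>C_1$, and let $n,n'\ge n_1$. Apply Lemmas~\ref{encode}, \ref{transfer} and \ref{decode} in turn, the last with $\delta=C_1/m$.

Let $g$ be feasible with $|g|<(1-1/m)n'$. In the new labelling, $y(g)$ belongs to $Y$. So it is the vector attached in Lemma~\ref{encode} to some history $g_0$ of the $n$-stage game, and we may take $g_0=\emptyset$ if $g=\emptyset$. With $C_2=C_1+2p+3+\bar c$,
\[
\Big|\frac{\ln U'_e(g)}{n'}-\frac{\ln U_e(g_0)}n\Big|\le\frac{C_2}m\qquad\text{for all }e .
\]
Let $\theta_*=\min_i|\theta_i|$. By \eqref{JB}, the case $g=\emptyset$ bounds the changes in $J$ and $B$ by $C_2/(m\theta_*)$. For general $g$ the factor $W_0$ cancels in $J_i-B_i$, and we get
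\[
J_i^{n'}(\sigma'|g)-B^{n'}_i(\sigma'|g)\le\Gamma^n(\sigma)+2C_2/(m\theta_*).
\]
At the remaining histories this difference is at most $2\bar c/(m\theta_*)$, by \eqref{tail}. It suffices to take $m>\max\{C_1,4C_2/(\varepsilon\theta_*)\}$ and $n_0=n_1$. For finite rational data, admissible values of $C_0$, $m$, $D$, $\beta$ and $n_1$ can be computed.
\end{proof}

To describe the limits, we measure how far $z\in\R^p$ is from being an equilibrium cost:
\begin{align*}
\Phi_n(z)&=\min_\sigma\max\big\{\|J^n(\sigma)-z\|,\ \|J^n(\sigma)-B^n(\sigma)\|\big\},\\
\Phi^*_n(z)&=\min_\sigma\max\big\{\|J^n(\sigma)-z\|,\ \Gamma^n(\sigma)\big\}.
\end{align*}

\begin{thm}\label{limit}
Consider a game as in Section 2, satisfying Assumption~\ref{A}.
\begin{itemize}
\item[(i)] The functions $\Phi_n$ and $\Phi_n^*$ converge uniformly to functions $\Phi$ and $\Phi^*$. The zero sets $\mathcal N$ of $\Phi$ and $\mathcal N^*$ of $\Phi^*$ are nonempty and compact.
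\item[(ii)] There is a sequence $\delta_n\to0$ such that, whenever $\delta_n\le\varepsilon_n\to0$,
\[
\mathcal N_n(\varepsilon_n)\to\mathcal N\qquad\text{and}\qquad\mathcal N^*_n(\varepsilon_n)\to\mathcal N^*
\]
in the Hausdorff metric.
\item[(iii)] If $X$ is finite and the data are rational, an algorithm computes $\Phi(z)$ and $\Phi^*(z)$ to any prescribed accuracy for rational $z$.
\end{itemize}
\end{thm}

\begin{proof}
We treat $\Phi$; the proof for $\Phi^*$ is the same. By Theorem~\ref{main}, $\sup|\Phi_n-\Phi_{n'}|\le2\varepsilon$ for $n,n'\ge n_0$. So $\Phi_n$ converges uniformly to a $1$-Lipschitz function $\Phi$. The costs are bounded, so $\mathcal N$ is compact. It contains every limit point of a sequence $z_n\in\mathcal N_n^*(0)$, so it is nonempty. This proves (i).

Let $\delta_n\to0$ bound both $\sup|\Phi_n-\Phi|$ and $\sup|\Phi_n^*-\Phi^*|$. Each $z\in\mathcal N$ has $\Phi_n(z)\le\delta_n$, and hence is within $\delta_n$ of $\mathcal N_n(\varepsilon_n)$. Conversely, the sets $\mathcal N_n(\varepsilon_n)$ are uniformly bounded, and $\Phi\le\varepsilon_n+\delta_n$ on them. By compactness they eventually lie in any given neighborhood of $\mathcal N$. This proves (ii).

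For (iii), compute $n_0$. The number $\Phi_{n_0}(z)$ is the minimum of a computable continuous function on a finite product of simplices, and can be approximated by a grid search.
\end{proof}

\begin{rem}
The condition $\theta_i\ne0$ cannot be dropped. In a risk-neutral zero-sum game with $n$-stage value $v_n$, the costs of $\varepsilon$-equilibria are within $\varepsilon$ of $(v_n,-v_n)$. The example of \cite{Z} therefore violates (ii). With one player, $\Phi_n(z)=v_n-z$ for $z$ below all costs, so (iii) fails by \cite{MHC}.
\end{rem}

\begin{rem}
We do not claim that the sets $\mathcal N_n(0)$ of exact equilibrium costs converge, only that their limit points lie in $\mathcal N$. Part (iii) does not assert that membership in $\mathcal N$ is decidable, and the horizon $n_0$ given by the proof is far too large for practical use.
\end{rem}

\section{Ergodic equilibria and private signals}

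When the ratio condition holds on the whole state space, every point of $\mathcal N$ is realized by a single profile in the infinite horizon game.

\begin{prop}\label{erg}
Suppose that Assumption~\ref{A} holds with $d=1$. Then $z\in\mathcal N$ if and only if some profile $\sigma$ satisfies $J^n(\sigma)\to z$ and $B^n(\sigma)\to z$. Such a profile is an exact Nash equilibrium for the ergodic criterion, with cost vector $z$.
\end{prop}

\begin{proof}
If such a profile exists, then $\Phi_n(z)\to0$, so $z\in\mathcal N$. Also, every deviation $\tau_i$ has $\limsup_nJ_i^n(\tau_i,\sigma_{-i})\ge\lim_nB_i^n(\sigma)=z_i$.

Conversely, let $z\in\mathcal N$. Choose profiles $\sigma^k$ with $J^k(\sigma^k)\to z$ and $B^k(\sigma^k)\to z$. Let $\sigma$ play $\sigma^1,\sigma^2,\dots$ in consecutive blocks of lengths $1,2,\dots$, ignoring earlier blocks. By \eqref{harnack}, $W_i(hh')$ is within a factor $\kappa_1$ of $W_i(h)W_i(h')$. So at horizon $n=k(k+1)/2$, by \eqref{rec} and homogeneity, $U_e(\emptyset)$ is within a factor $\kappa_1^k$ of the product of the corresponding values of $\sigma^1,\dots,\sigma^k$. An incomplete block changes $\ln U_e(\emptyset)$ by $O(k)=O(\sqrt n)$. Dividing by $n\theta_i$ gives both limits.
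\end{proof}

\begin{rem}\label{noerg}
With several classes the ergodic game may have no approximate equilibrium. Take two players with $\theta_1=\theta_2=1$. At a costless initial state they choose a row and a column of
\[
\begin{pmatrix}(1,0)&(0,1)\\(0,2)&(2,0)\end{pmatrix},
\]
and the chosen pair of costs is paid at every later stage. A player's ergodic cost is her largest entry among those with positive probability. Against each of the three possible supports of her opponent, one of her actions is better by at least $1$ than any strategy that uses the other. So for $\varepsilon<1$ an $\varepsilon$-equilibrium would have pure initial actions, and none of the four pairs qualifies. In the $n$-stage game it is an equilibrium for each player to use her second action with probability $1/(e^{n-1}+2)$. The costs tend to $(1,1)$.
\end{rem}

Finally, the information must be public. The example below uses consistency checks between players who cannot communicate, a device going back to Peterson and Reif \cite{PR}. The set $\mathcal N_n(\varepsilon)$ is defined as before, with strategies depending on private histories.

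\begin{prop}\label{private}
There is a finite two-player game with private signals and unobserved actions, in which $c_1=c_2$ and $\theta_1=\theta_2=1$, such that $\mathcal N_n(\varepsilon_n)$ does not converge for any sequence $\varepsilon_n\ge0$.
\end{prop}

\begin{proof}
Each player has actions $0$ and $1$, and receives one private bit after each stage. The hidden initial state selects one of four branches with equal probabilities.
\begin{enumerate}
\item All bits are $1$, and the stage cost is the action of player 1.
\item Both players receive the same random bits, except that at most once, at a random time, player 1 receives $01$ while player 2 receives $10$. Their actions must agree at every stage except the one in the middle of this exchange.
\item Both receive the same random bits. Player 1 must play $0$ at stages $0$ and $1$, and must repeat her previous action after each bit $0$.
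\item Player 1 receives $0101\cdots$ and player 2 receives $1111\cdots$. Their actions must differ at every stage $t\ge2$.
\end{enumerate}
In the last three branches the cost is $0$ until a requirement is violated, and a constant $H$ at all later stages. Finitely many hidden states suffice, and all random choices can be made with fair coins. So there is $C$, independent of $H$, such that under a pure profile each possible play of at most $n$ stages has probability at least $e^{-Cn}$.

Put $\omega_0=\omega_1=0$, $\omega_t=1-\omega_{\lfloor t/2\rfloor}$ for $t\ge2$, and $\bar\omega_n=\frac1n\sum_{t<n}\omega_t$. Then $\bar\omega_n$ tends to $2/3$ along $n=4^k$ and to $1/3$ along $n=2\cdot4^k$. Let $v_n$ be the least common cost in the $n$-stage game; it is attained by a pure profile. If each player plays $\omega_j$ after receiving $j$ ones, no requirement is violated. Hence $v_n\le\bar\omega_n$.

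Conversely, consider a pure profile that violates no requirement up to stage $T=\lfloor0.9n\rfloor$. On bit strings of length at most $T$, branch 2 shows that the two strategies coincide and are invariant under exchanges of adjacent bits. By branch 3 they depend only on the number of ones. By branches 3 and 4, player 1 plays $\omega_t$ after $t\le T$ ones. Branch 1 then gives a cost of at least $\bar\omega_n-0.1-o(1)$. Any other pure profile costs at least $0.1H-C-o(1)$, which exceeds $1$ for large $H$ and $n$. Thus $\limsup v_n\ge17/30$, whereas $\liminf v_n\le1/3$.

An optimal profile is an exact Nash equilibrium. So $v_n$ is the least first coordinate of a point of $\mathcal N_n(\varepsilon_n)$, and these sets cannot converge.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, \emph{Econometrica} 58 (1990).
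\bibitem{AGM} M. Akian, S. Gaubert and L. Marchesini, The competitive spectral radius of families of nonexpansive mappings, arXiv:2410.21097.
\bibitem{AGMM} M. Akian, S. Gaubert, L. Marchesini and I. Morris, Continuity and approximability of competitive spectral radii, arXiv:2505.22468.
\bibitem{BC} G. Barles and E. Chasseigne, \emph{On Modern Approaches of Hamilton--Jacobi Equations and Control Problems with Discontinuities}, Birkh\"auser, 2024.
\bibitem{BG} A. Basu and M. K. Ghosh, Nonzero-sum risk-sensitive stochastic games on a countable state space, \emph{Math. Oper. Res.} 43 (2018).
\bibitem{BR} N. B\"auerle and U. Rieder, Zero-sum risk-sensitive stochastic games, \emph{Stochastic Process. Appl.} 127 (2017).
\bibitem{Bl} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956).
\bibitem{BGV} J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, \emph{Math. Oper. Res.} 40 (2015).
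\bibitem{BPPS} B. Bose, C. Pal, S. Pradhan and S. Saha, Nonzero-sum discrete-time stochastic games with risk-sensitive ergodic cost criterion, arXiv:2408.12849.
\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto, Approximating the uniform value in hidden stochastic games with Doeblin condition, arXiv:2602.06480.
\bibitem{CD} T. Colcombet and L. Daviaud, Approximate comparison of distance automata, \emph{Proc. STACS}, 2013.
\bibitem{DS} G. B. Di Masi and \L. Stettner, Risk-sensitive control of discrete-time Markov processes with infinite horizon, \emph{SIAM J. Control Optim.} 38 (1999).
\bibitem{HM} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \emph{Management Sci.} 18 (1972).
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
\bibitem{MHC} O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, \emph{Artificial Intelligence} 147 (2003).
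\bibitem{PR} G. L. Peterson and J. H. Reif, Multiple-person alternation, \emph{Proc. FOCS}, 1979.
\bibitem{RZ} J. Renault and B. Ziliotto, Hidden stochastic games and limit equilibrium payoffs, \emph{Games Econom. Behav.} 124 (2020).
\bibitem{V} N. Vieille, Weak approachability, \emph{Math. Oper. Res.} 17 (1992).
\bibitem{WC} Q. Wei and X. Chen, Nonzero-sum risk-sensitive average stochastic games: the case of unbounded costs, \emph{Dyn. Games Appl.} 11 (2021).
\bibitem{Z} B. Ziliotto, Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$, \emph{Ann. Probab.} 44 (2016), 1107--1133.
\end{thebibliography}

\end{document}
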